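# The Range of Kolmogorov's Criterion for Analytic Families on an Interval

Claude

*Autonomous unpublished manuscript*

We study Chebyshev approximation on a compact interval by a real-analytic family with a connected open parameter set in $R^n$ and $n$-dimensional tangent spaces. Suppose that the local Kolmogorov criterion is sufficient for a best approximation to every continuous function. We prove that then the tangent spaces satisfy a reduced form of the Haar condition, or else local changes of the parameters turn all constraints of the approximation problem into linear inequalities.

If the gradients at distinct points are never proportional, the reduced condition is the Haar condition itself. In that case we obtain a characterization of the families for which the criterion is locally sufficient.

## 1. INTRODUCTION

Let $I=[0,1]$, let $Y$ be a connected open subset of $R^n$, $n\ge3$, and let $\varphi:Y\times I\to R$ be given. For a continuous function $f$ we wish to minimize the maximum norm $\|\varphi(y,\cdot)-f\|$ over $Y$. We put $u(y,t)=\nabla_y\varphi(y,t)$ and denote derivatives of $u$ with respect to $t$ by dots. The functions $t\mapsto u(y,t)\cdot h$, $h\in R^n$, form the *tangent space* at $y$. The following hypotheses are in force throughout:

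(a) $\varphi$ is real-analytic on a neighborhood of $Y\times I$.

(b) Every tangent space has dimension $n$.

Let $I^*$ be the set on which $|\varphi(\hat y,\cdot)-f|$ is maximal. If $\hat y$ is optimal, it satisfies the *local Kolmogorov criterion*

$$\max_{t\in I^*}\,(\varphi(\hat y,t)-f(t))\,u(\hat y,t)\cdot h\ge0\qquad\text{for all } h\in R^n. \tag{1.1}$$

Krabs [10, 11] studied the range in which (1.1) is also sufficient. The following condition is the counterpart, for approximation problems, of his almost-convex-property.

DEFINITION. The family has the *sign property* on an open set $U\subseteq Y$ if, for all $y,\hat y\in U$ and every nonempty closed set $\hat I\subseteq I$ on which $\Delta=\varphi(y,\cdot)-\varphi(\hat y,\cdot)$ has no zero, there is an $h$ with

$$\Delta(t)\,u(\hat y,t)\cdot h>0\qquad\text{for all } t\in\hat I. \tag{1.2}$$

A property holds *locally* if it holds on some neighborhood of each point of $Y$.

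The sign property on $U$ is equivalent to the sufficiency of (1.1) for optimality in $U$, for every $f$ (cf. [4, 10]). Indeed, if $y$ is better than $\hat y$, then (1.2) with $\hat I=I^*$ contradicts (1.1). Conversely, suppose that (1.2) has no solution, and put $m=\min_{\hat I}|\Delta|$. For

$$f=\varphi(\hat y,\cdot)+\|\Delta\|\max(-1,\min(1,\Delta/m))$$

the point $\hat y$ satisfies (1.1), but $y$ is better.

This equivalence does not tell us which families have the property. There are two familiar ways in which it can arise.

DEFINITION. The family is a *Haar family* on $U$ if, for parameters in $U$, every nonzero tangent function and every nonzero difference of two members has at most $n-1$ zeros. It satisfies the *reduced Haar condition* if no tangent function has $n$ simple zeros in $(0,1)$ at which the gradients $u(y,t)$ are pairwise linearly independent.

The reduced condition allows for Haar families which have been multiplied by a weight with zeros, or composed with a noninjective map of $I$.

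DEFINITION. The family is *pseudolinearizable* if every point of $Y$ has an analytic chart onto a convex set with the following property: along each line segment, each function $\varphi(\cdot,t)$ is constant or has a nowhere vanishing derivative.

In such a chart the functions $\varphi(\cdot,t)$ are pseudolinear in the sense of [7]. Their level sets are hyperplane sections, so that $\|\varphi(y,\cdot)-f\|\le\gamma$ is a system of linear inequalities. Moreover, (1.2) holds there with $h=y-\hat y$.

EXAMPLES. (1) Linear families and generalized rational families are pseudolinearizable, whether or not they satisfy a Haar condition.

(2) Exponential sums with distinct exponents and nonzero coefficients form Haar families.

These are the examples named in [11]. Our main result, Theorem 4.2, shows that under (a) and (b) there is no third possibility: *a family which has the sign property locally satisfies the reduced Haar condition or is pseudolinearizable.* Thus, if a single tangent function at a single parameter value has one zero too many, linearizing charts exist near every point of $Y$.

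We shall use two known theorems.

THEOREM 1.1 (Fels [8]). *A system $\eta''=F(x,\eta,\pi)$, $\pi=\eta'$, of at least two equations can locally be transformed into $\eta''=0$ by a change of the coordinates $(x,\eta)$ if and only if the following conditions hold identically:*

(i) *the matrix $F_\eta+\frac14F_\pi^2-\frac12\frac{d}{dx}F_\pi$ is a multiple of the identity, where $d/dx$ is taken along solutions;*

(ii) *$D_\pi^3F(v,v,v)=Q(v)\,v$ for a scalar quadratic form $Q$.*

THEOREM 1.2 (Weyl [14]). *In dimension at least three, the projective curvature tensor of an analytic symmetric connection vanishes if and only if there are local analytic coordinates in which the geodesics are straight lines. This tensor depends only on the unparametrized geodesics.*

In Section 2 we show that an additional zero forces a closure theorem on the graphs of the family (Lemma 2.2). This leads to a system of differential equations satisfying (i) (Lemma 2.3). The main difficulty is (ii), which is proved for three parameters in Section 3 and in general in Section 4. In Section 5 we derive a necessary and sufficient condition (Theorem 5.2), show that analyticity is needed, and discuss related work.

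## 2. PENCILS WITH AN ADDITIONAL BASE POINT

We abbreviate $u_i=u(y,t_i)$.

LEMMA 2.1. *If the reduced Haar condition fails, then some tangent function has simple zeros $t_1,\dots,t_n\in(0,1)$ such that any $n-1$ of the vectors $u_i$ are linearly independent.*

*Proof.* Start with a tangent function $u(y,\cdot)\cdot h$ violating the condition, and keep $y$ fixed. Its $n$ simple zeros are analytic functions of $h$, with

$$dt_i=-\frac{u_i\cdot dh}{\dot u_i\cdot h}. \tag{2.1}$$

Pass to a nearby open set of vectors $h$ on which every subset of $\{u_1,\dots,u_n\}$ has constant rank. Suppose that $u_1,\dots,u_r$ is a minimal dependent subset with $r\le n-1$. Then $r\ge3$, and $u_r=\sum_{i<r}a_iu_i$ with all $a_i\neq0$.

By (2.1) the functions $t_1,\dots,t_{r-1}$ are independent, and $t_r$ is a function of them with nonzero partial derivatives. Differentiation gives

$$(\partial t_r/\partial t_i)\,\dot u_r\equiv a_i\dot u_i\pmod{u_1,\dots,u_{r-1}}.$$

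Hence $\dot u_2$ lies in the span of $\dot u_1,u_1,\dots,u_{r-1}$.

Now vary $t_2$ alone, and let $V$ be the span of $\dot u_1,u_1,u_3,\dots,u_{r-1}$. Modulo $V$, the derivative of $u_2$ is a multiple of $u_2$. Therefore $u(y,t)$ stays, on some interval, in a subspace of dimension at most $r<n$. This contradicts (a) and (b). ∎

Let $(y_0,h_0)$ be as in Lemma 2.1, and let $\mathcal U$ be a small connected neighborhood of it in the space of points and directions. On $\mathcal U$ we have the analytic functions

$$t_i,\qquad s_i=\varphi(y,t_i),\qquad z_i=(t_i,s_i),\qquad p_i=\varphi_t(y,t_i).$$

By (2.1), $y$ and any $n-1$ of the $t_i$ are coordinates on $\mathcal U$.

For $(y,h)\in\mathcal U$, the members near $y$ whose graphs pass through $z_1,\dots,z_{n-1}$ form a curve in $Y$ with tangent $h$. We call it a *pencil* with base points $z_i$. Since $\dot u_i\cdot h\ne0$, the slope at a base point is a regular parameter on the pencil.

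Choose coordinates $y=(x,\eta)\in R\times R^{n-1}$ with $dx(h_0)\ne0$. The pencils, lifted to $\mathcal U$ by their tangents, are the fibers of the submersion $(z_1,\dots,z_{n-1})$. They are therefore the solutions of an analytic system

$$\eta''=F(x,\eta,\eta'). \tag{2.2}$$

DEFINITION. We call $\mathcal U$ a *closed configuration* if $z_n$ is constant along every pencil.

In that case any $n-1$ of the points $z_i$ are local coordinates on the space of pencils.

LEMMA 2.2. *If the sign property holds near $y_0$, then a sufficiently small $\mathcal U$ is a closed configuration.*

*Proof.* Let $(\hat y,h)\in\mathcal U$, and let $y\neq\hat y$ be a nearby point of its pencil. Then $\Delta=\varphi(y,\cdot)-\varphi(\hat y,\cdot)$ has simple zeros at $t_1,\dots,t_{n-1}$. Apply (1.2) to the sets $\{|\Delta|\ge1/k\}$, normalize the resulting vectors, and pass to a limit. We obtain $h^*\ne0$ with

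$$\Delta(t)\,u(\hat y,t)\cdot h^*\ge0\qquad\text{for all } t\in I.$$

The sign changes of $\Delta$ give $u_i\cdot h^*=0$ for $i<n$, so $h^*$ is a multiple of $h$. Thus the second factor changes sign at $t_n$, and $\Delta(t_n)=0$. Hence $\varphi(\cdot,t_n)$ is constant along the pencil. Its tangent functions then keep the zero $t_n$, so $z_n$ is constant. ∎

LEMMA 2.3. *In a closed configuration the system (2.2) satisfies condition* (i) *of Theorem 1.1. Along each pencil the slopes $p_1,\dots,p_n$ are Möbius functions of one another.*

*Proof.* The variational equation along a pencil is $J''=F_\pi J'+F_\eta J$. Put $J=LZ$, where $L$ is an invertible matrix solution of $L'=\frac12F_\pi L$. Then $Z''=TZ$, and $LTL^{-1}$ is the matrix in (i).

Varying the identity $\varphi(x,\eta(x),t_i)=s_i$ gives

$$\varphi_\eta J+p_i\,\delta t_i=\delta s_i .$$

Put $w_i=\varphi_\eta(\cdot,t_i)L$. For every solution $Z$, the function $w_iZ$ is a combination of $1$ and $p_i$ with constant coefficients. Hence $(w_iZ)''=\lambda_i(w_iZ)'$, where $\lambda_i=p_i''/p_i'$. The values of $Z$ and $Z'$ at a point are arbitrary, so

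$$2w_i'=\lambda_iw_i,\qquad w_iT=\lambda_iw_i'-w_i''=-\tfrac12\left(\lambda_i'-\tfrac12\lambda_i^2\right)w_i .$$

Thus the $n$ rows $w_i$ are left eigenvectors of $T$. Any $n-1$ of them form a basis, because the same is true of the $u_i$ in the annihilator of $(1,\eta')$. Consequently all eigenvalues agree and $T$ is scalar.

Finally, $\lambda_i'-\frac12\lambda_i^2$ is the Schwarzian derivative of $p_i$. Functions with equal Schwarzians are Möbius functions of one another. ∎

To treat (ii) we need a form of it which does not depend on coordinates. Write (2.2) as $d^2y/d\theta^2=\Gamma(y,dy/d\theta)$, where $\Gamma(y,h)$ is homogeneous of degree two in $h$ and equals $(0,F)$ at $h=(1,\pi)$. Put

$$W(v)=h\wedge v\wedge D_h^3\Gamma(v,v,v). \tag{2.3}$$

By homogeneity, $W$ depends only on $v$ modulo $h$. A change of coordinates transforms $\Gamma$ linearly and adds a term quadratic in $h$. A change of the parameter $\theta$ adds a scalar function times $h$. Neither addition affects (2.3), so $W$ is intrinsic. Condition (ii) is equivalent to $W=0$.

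## 3. FAMILIES WITH THREE PARAMETERS

In this section $n=3$ and $\mathcal U$ is a closed configuration. The sign property is not assumed. We write

$$s=\varphi(y,t),\qquad z=(t,s),\qquad p=\varphi_t(y,t),\qquad q=\varphi_{tt}(y,t).$$

Fix a point $(y_0,h_0)\in\mathcal U$ at which $\det(u,\dot u,\ddot u)(y_0,t_1)\ne0$. For $y$ near $y_0$ and $t$ near $t_1$, the members are the solutions of an analytic equation

$$s'''=G(z,p,q).$$

THEOREM 3.1. *There are polynomials $C_0$ and $\rho$, with $\rho(p_1)\neq0$, such that along every nearby pencil with the same base point $z_1$ we have, at $t=t_1$,*

$$q=C_0(p)+\rho(p)(\alpha+\beta p),$$

*where $\alpha$ and $\beta$ depend only on the pencil.*

*Proof.* **(a) The second derivative is a cubic in the slope.** Replace $Y$ by a small ball about $y_0$, and let $I_1$ be a small interval about $t_1$. Both will be shrunk when necessary. Let $\Omega=Y\times I_1\times(0,1)$, with points $(y,t,\bar t)$. Quantities evaluated at $\bar t$ carry a bar.

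Call a point of $\Omega$ *admissible* if both $(z,\bar z,p)$ and $(z,\bar z,\bar p)$ are local coordinates there. The points $(y,t_1,t_2)$ and $(y,t_1,t_3)$ coming from $\mathcal U$ are admissible and fill open sets. By analyticity the admissible points are dense. Near each of them we write

$$\bar p=M(z,\bar z,p),\qquad q=C(z,\bar z,p).$$

All partial derivatives of $M$ and $C$ are quotients of analytic functions on the connected set $\Omega$. This gives the following continuation principle.

(P) *A polynomial relation among these derivatives, with coefficients analytic on $\Omega$, holds at all admissible points as soon as it holds on a nonempty open set.*

By Lemma 2.3 and (P), the Schwarzian of $M$ with respect to $p$ vanishes at all admissible points. Thus $M=N_1/N_0$, where $N_0,N_1$ form a basis of the space $\mathcal P$ of polynomials in $p$ of degree at most one.

Moving $z$ or $\bar z$ along a fixed graph gives

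$$M_t+pM_s+CM_p=0,\qquad C_{\bar t}+MC_{\bar s}=0, \tag{3.1}$$

$$C_t+pC_s+CC_p=G(z,p,C). \tag{3.2}$$

By the first equation of (3.1),

$$C=c_0+c_1p+c_2p^2+c_3p^3,\qquad c_j=c_j(z,\bar z).$$

By the second, $C_{\bar s}=\rho N_0$ and $C_{\bar t}=-\rho N_1$ for a polynomial $\rho$ of degree at most two. It does not vanish at the actual slope $p$, since $C_{\bar s}\ne0$ there by the assumption on the determinant. Hence

$$\operatorname{span}(C_{\bar t},C_{\bar s})=\rho\,\mathcal P. \tag{3.3}$$

The theorem follows by integration with respect to $\bar z$ from the following assertion.

CLAIM. *The plane $\rho\mathcal P$ is locally independent of $\bar z$.*

The claim says that the second derivatives of $C$ with respect to $\bar z$ lie in the plane (3.3). This is the vanishing of certain Wronskians in $p$. By (P), the claim either holds at all admissible points or fails on a dense open set.

We may introduce new analytic coordinates $(t,s)$ near $z_1$, provided that the graphs remain graphs. Under such a change $p$ undergoes a Möbius transformation, with denominator $N(p)$, say. The quantity $q$ is replaced by $\kappa(z)N(p)^{-3}q$ plus a function of $(z,p)$, where $\kappa\ne0$. Everything said so far remains true, and the two roots of $\rho$ are invariant as complex directions at $z$. Here $\infty$ counts as a root when $\deg\rho<2$.

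**(b) Letting the two points merge.** For $\bar z$ near $z$ put

$$\bar t=t+\epsilon,\qquad \bar s=s+\epsilon\sigma,\qquad p=\sigma-\epsilon\lambda/2 .$$

The quantities $\sigma$ and $\lambda/2$ are divided differences of $\varphi(y,\cdot)$. Therefore $(z,\epsilon,\sigma,\lambda)$ are analytic coordinates, also at $\epsilon=0$. Define $S$ by

$$\varphi(y,t+\epsilon\tau)=s+\epsilon\sigma\tau+\epsilon^2S(\tau).$$

Then $S(0)=S(1)=0$, $S'(0)=-\lambda/2$, and

$$S'''=\epsilon\,G(t+\epsilon\tau,\ s+\epsilon\sigma\tau+\epsilon^2S,\ \sigma+\epsilon S',\ S''). \tag{3.4}$$

At $\epsilon=0$ we have $S=\lambda R$, where $R=\tau(\tau-1)/2$. Taylor's formula gives

$$q=\lambda-\int_0^1(1-\tau)^2S'''\,d\tau,\qquad \frac{\bar p-\sigma}{\epsilon}=\frac\lambda2+\int_0^1\tau(1-\tau)S'''\,d\tau. \tag{3.5}$$

By (a), the first expression is a polynomial of degree at most three in $\lambda$, and the second has vanishing Schwarzian in $\lambda$.

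The second expression equals $\lambda/2+\epsilon G(z,\sigma,\lambda)/6+O(\epsilon^2)$. Hence $G_{qqq}=0$, that is,

$$G=A(z,p)q^2+B(z,p)q+E(z,p).$$

The first equals $\lambda-\epsilon G(z,\sigma,\lambda)/3+O(\epsilon^2)$. Its coefficients of $\lambda^2$ and $\lambda^3$ are thus $-\epsilon A/3+O(\epsilon^2)$ and $O(\epsilon^2)$. Substituting $\lambda=2(\sigma-p)/\epsilon$, we see that the polynomial $\epsilon C$ has coefficients analytic in $(z,\epsilon,\sigma)$ at $\epsilon=0$. Its value there is

$$C^*=(\sigma-p)\rho^*,\qquad \rho^*=2-\tfrac43A(z,\sigma)(\sigma-p)+\gamma(z,\sigma)(\sigma-p)^2, \tag{3.6}$$

with some analytic $\gamma$.

The plane (3.3) is spanned by $\epsilon^2C_\epsilon$ and $\epsilon C_\sigma$. These tend to $-C^*$ and $C^*_\sigma$, which are independent because $C^*\ne0$ and their values at $p=\sigma$ are $0$ and $2$. The planes of the form $\rho\mathcal P$ constitute a compact set. So the limit plane is $\tilde\rho\,\mathcal P$ for some $\tilde\rho$, and $\tilde\rho(\sigma)\ne0$. Comparison with (3.6) shows that $\tilde\rho$ is a multiple of $\rho^*$.

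Now $C^*_\sigma=\rho^*+(\sigma-p)\rho^*_\sigma$ lies in $\rho^*\mathcal P$, so $\rho^*_\sigma$ is a scalar multiple of $\rho^*$. Consequently $\rho^*=2g(z,p)/g(z,\sigma)$, where $g$ is a polynomial in $p$ of degree at most two with analytic coefficients. By (3.6),

$$A=\frac{3g_p}{2g}. \tag{3.7}$$

The roots of $g$ are the limits of those of $\rho$. They too are invariant directions.

**(c) Every root of $g$ is a root of $\rho$.** Let $\delta$ denote a derivative with respect to $\bar z$. From (3.2),

$$\delta(C_t+pC_s+CC_p)=(2AC+B)\,\delta C. \tag{3.8}$$

By (3.3) and (3.7), $B$ is rational in $p$ and $(2AC+B)\rho$ is a polynomial.

Let $p^0$ be a root of $g(z,\cdot)$. After a linear change of coordinates it is finite, and then $A$ has a pole at $p^0$. Suppose that $\rho(p^0)\ne0$ for some $\bar z$. Then $2AC+B$ is finite at $p^0$ for all nearby $\bar z$. Since $A$ and $B$ do not depend on $\bar z$, neither does $C(p^0)$. By (3.3) this gives $\rho(p^0)=0$, a contradiction.

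If $g$ has two distinct roots for some $z$, then $\rho$ is proportional to $g$ on an open set, and the claim follows.

For the rest of the proof we assume that $g$ has a double root for every $z$ and that the claim is false.

**(d) A normal form in the case of a double root.** The double root is an analytic direction field. It is transversal to the graphs, since $g(z,\sigma)\ne0$. Choose coordinates in which its integral curves are $t=\text{const}$. Then $A=0$. By (c) we have $\deg\rho\le1$, and so $\delta c_3=0$.

Since the claim is false, on a dense open set $\rho$ has degree one and a root which varies with $\bar z$. On this set

$$d_{\bar z}c_2\ne0. \tag{3.9}$$

As $B\rho$ is a polynomial, $B$ has no poles. Comparing leading terms in (3.8) gives

$$B=5c_3p^2+b_1(z)p+b(z).$$

By (3.2), $E$ is also a polynomial in $p$.

We now solve (3.4) recursively in powers of $\epsilon$. Each coefficient on its right side is a polynomial in $S,S',S''$. Suppose that quadratic terms in these variables do not occur before the order $\epsilon^k$, and terms of higher degree not before $\epsilon^j$. A power $\lambda^3$ can arise in the recursion only from a term of higher degree or from the use of two quadratic terms. If $j<2k$, the coefficient of $\epsilon^j\lambda^3$ in $S'''$ is therefore obtained by substituting $R$ into the cubic terms of order $\epsilon^j$. If $j=2k$, one must add a quadratic form in the coefficients of the quadratic terms of order $\epsilon^k$. We use this four times.

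(1) Take $k=2$, $j=3$. The cubic term is $5c_3S'^2S''$, and $\int_0^1(1-\tau)^2R'^2\,d\tau=1/30$. By (3.5) the coefficient of $\lambda^3$ in $q$ is $-c_3\epsilon^3/6+O(\epsilon^4)$. But its exact value is $-c_3\epsilon^3/8$. Hence $c_3=0$, and $q$ is at most quadratic in $\lambda$.

Replacing $s$ by $\Theta(t,s)$, where $3\Theta_{ss}+b_1\Theta_s=0$ and $\Theta_s\ne0$, preserves these conclusions and removes $b_1$. By (3.2) we then have

$$G=bq+e_3p^3+e_2p^2+e_1p+e_0,$$

with coefficients depending only on $z$.

(2) Take $k=3$, $j=4$. The cubic term is $e_3S'^3$, and $\int_0^1(1-\tau)^2R'^3\,d\tau=-1/80$. Hence $e_3=0$.

(3) Take $k=3$, $j=5$. The cubic terms are $\frac12b_{ss}S^2S''+e_{2,s}SS'^2$. Substitution of $R$ gives

$$\Phi=\tfrac12b_{ss}R^2+e_{2,s}R\left(2R+\tfrac14\right).$$

The first formula of (3.5) yields $\int(1-\tau)^2\Phi=0$. In the second formula the second $\lambda$-derivative is $O(\epsilon^3)$. Since the Schwarzian vanishes, the third is $O(\epsilon^6)$, and so $\int R\Phi=0$.

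As $\Phi$ is symmetric about $\tau=\frac12$, these two equations imply $\int\Phi=0$. Since $\Phi/R$ is a combination of $1$ and $R$, we get $\int\Phi^2/R=0$. Thus $\Phi=0$, which means $b_{ss}=e_{2,s}=0$.

(4) Take $k=3$, $j=6$. The cubic term is $\frac12e_{1,ss}S^2S'$, and

$$\int_0^1(1-\tau)^2R^2R'\,d\tau=\tfrac23\int_0^1(1-\tau)R^3\,d\tau\ne0 .$$

The quadratic terms of order $\epsilon^3$ are $b_sSS''+e_2S'^2$. Their coefficients depend only on $t$. Hence $e_{1,ss}$ depends only on $t$.

We have shown that $e_2$, $b$, and $e_1$ are polynomials in $s$ of degrees at most $0$, $1$, and $2$.

**(e) The contradiction.** Equation (3.2) now reads

$$\begin{aligned}
c_{2,s}+2c_2^2&=0,\\
c_{2,t}+c_{1,s}+3c_1c_2&=bc_2+e_2,\\
c_{1,t}+c_{0,s}+c_1^2+2c_0c_2&=bc_1+e_1,\\
c_{0,t}+c_0c_1&=bc_0+e_0 .
\end{aligned} \tag{3.10}$$

We work on an open set where $c_2\ne0$ and (3.9) holds. The first equation gives

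$$c_2=\frac1{2w},\qquad w=s-\psi(t,\bar z),\qquad d_{\bar z}\psi\ne0 .$$

The second is linear in $c_1$. With a fixed branch of $w^{1/2}$ its solution is

$$c_1=\kappa(t,\bar z)\,w^{-3/2}-\frac{\psi_t}{w}+\frac{b(t,\psi)}3+\frac{b_s+2e_2}5\,w . \tag{3.11}$$

The third can be written

$$(wc_0)_s=w\,(bc_1+e_1-c_1^2-c_{1,t}).$$

By (d), the right side is a Laurent polynomial in $w^{1/2}$ beginning with $-\kappa^2w^{-2}$. Its terms in $w^{-1}$ cancel. So $c_0$ is such a Laurent polynomial, beginning with $\kappa^2w^{-2}$. By the fourth equation the same is true of $e_0$, and

$$e_0=\kappa^3w^{-7/2}+O(w^{-3}).$$

Thus, for each $\bar z$, the function $e_0(t,\cdot)$ continues analytically along all complex paths avoiding $\psi(t,\bar z)$. If $\kappa\ne0$, it becomes unbounded at that point. But $e_0$ does not depend on $\bar z$, whereas $\psi$ does. Therefore $\kappa=0$.

Since $c_{2,t}=c_2\psi_t/w$, equations (3.10) and (3.11) now give

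$$c_{2,s}=-2c_2^2,\qquad c_{2,t}=c_2\left(\frac b3-c_1\right)+\frac{3e_2-b_s}{15}. \tag{3.12}$$

By (P) these relations hold at every admissible point. They express $d_zc_2$ in terms of $z$, $c_1$, and $c_2$ alone.

Return to the closed configuration. There $z_3=\zeta(z_1,z_2)$, and $\partial\zeta/\partial z_1$ is invertible because $(z_2,z_3)$ are also coordinates for the pencils. The pairs $(z_1,z_2)$ and $(z_1,z_3)$ determine the same pencil, so

$$c_j(z_1,z_2)=c_j(z_1,\zeta(z_1,z_2)),\qquad j=1,2 .$$

Differentiate the identity for $j=2$ with respect to $z_1$. By (3.12) the two terms $d_zc_2$ cancel, and there remains

$$d_{\bar z}c_2\circ\partial\zeta/\partial z_1=0 .$$

Hence $d_{\bar z}c_2=0$ on an open set, contrary to (3.9). This proves the claim and the theorem. ∎

LEMMA 3.2. *If $n=3$, then $W=0$ in every closed configuration.*

*Proof.* By (a) and (b), the points of $\mathcal U$ at which $\det(u,\dot u,\ddot u)$ is nonzero at all three $t_i$ are dense. Take such a point $(y_0,h_0)$. With $t=t_1$ held fixed, use the coordinates

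$$x=p,\qquad \eta_1=\frac{q-C_0(p)}{\rho(p)},\qquad \eta_2=s$$

on $Y$, and consider the pencils through $y_0$. Those with $\pi_2=0$ have the base point $z_1$. By Theorem 3.1, $F_1=0$ for $\pi_2=0$.

Along a pencil whose first base point has the abscissa $t_1+\tau$, the function

$$\varphi(\cdot,t_1+\tau)=\eta_2+\tau x+O(\tau^2)$$

is constant. Differentiating once and twice gives $\pi_2=-\tau+O(\tau^2)$ and $F_2=O(\tau^2)$. Thus $F_2$ is divisible by $\pi_2^2$.

It follows that the binary quartic

$$W(v)=v_1D_\pi^3F_2(v,v,v)-v_2D_\pi^3F_1(v,v,v)$$

is divisible by $v_2^2=(u_1\cdot v)^2$. Since $W$ is intrinsic, it is likewise divisible by $(u_2\cdot v)^2$ and $(u_3\cdot v)^2$. The three linear forms are pairwise independent, so $W=0$. ∎

## 4. THE MAIN THEOREM

Now let $n\ge3$ be arbitrary.

THEOREM 4.1. *Suppose that a closed configuration exists. Then every point of $Y$ has analytic coordinates in which, for all $t\in I$, the level sets of $\varphi(\cdot,t)$ are locally hyperplanes wherever $u(\cdot,t)\ne0$.*

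*Proof.* (a) We first show that $W=0$. Fix $(y,h)\in\mathcal U$, and regard $W$ as a quartic map $v\mapsto v\wedge D(v)$ on $V=R^n/Rh$. The $u_i$ define $n$ hyperplanes of $V$ in general position.

The members whose graphs pass through $n-3$ of the points $z_i$ form, near $y$, a three-parameter family satisfying (a) and (b) of Section 1. The pencils tangent to this subfamily lie in it and form a closed configuration for it. By Lemma 3.2, $W$ vanishes on every two-dimensional intersection of the hyperplanes.

Let $V'$ be an intersection of dimension $d\ge3$, where $V'=V$ is allowed. By induction, $W$ vanishes on the $d+1$ distinct hyperplanes of $V'$ cut out by the remaining $u_i$. If $d\ge4$, the quartic $W$ must vanish on $V'$. If $d=3$, then $W$ is, on $V'$, a product of four linear forms and a constant bivector $\beta$. From $v\wedge W(v)=0$ we get $v\wedge\beta=0$ on a three-dimensional space, whence $\beta=0$. Thus $W=0$ on $V$.

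By Lemma 2.3 and Theorem 1.1, there are coordinates near $y_0$ in which the pencils near $(y_0,h_0)$ are straight lines.

(b) For a symmetric bilinear map $\Pi:R^n\times R^n\to R^n$ consider the equations

$$D_y^2\varphi(y,t)(v,v)=u\cdot\Pi(v,v),\qquad v=(u\cdot a)a'-(u\cdot a')a, \tag{4.1}$$

where $u=u(y,t)$, $t\in I$, and $a,a'\in R^n$. They are linear in $\Pi$, with coefficients analytic in $(y,t)$. Where $u\ne0$, they say that the Hessian of $\varphi(\cdot,t)$, taken with respect to the connection with Christoffel symbols $\Pi$, vanishes on the kernel of $u$. Terms of the form $\Pi(v,v)=l(v)v$ do not affect (4.1), so we normalize $\Pi$ to be trace-free.

*For each $y$ there is at most one normalized solution.* On a short interval where the Wronskian of $u(y,\cdot)$ does not vanish, we can choose a tangent function $u\cdot v$ with $n-1$ simple zeros and independent gradients at these zeros. The same then holds for an open set of vectors $v$. For these $v$, a solution of the homogeneous equations satisfies $v\wedge\Pi(v,v)=0$. This polynomial identity holds for all $v$. Hence $\Pi(v,v)=l(v)v$, and the normalization gives $\Pi=0$.

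*Near $y_0$ there is a solution.* For $t$ near $t_1$, an open set of directions in the kernel of $u(y,t)$ are tangent to pencils on which $\varphi(\cdot,t)$ is constant. These pencils are straight in the coordinates of (a). So the flat connection of those coordinates satisfies (4.1) for $t$ near $t_1$, and by analyticity for all $t$.

(c) Let $Y_0$ be the interior of the set on which (4.1) is solvable. Near any point of $Y$, by uniqueness, finitely many of the equations form an invertible square system. Its solution is analytic in $y$. If the point lies in the closure of $Y_0$, this solution satisfies all equations (4.1) on an open subset, and hence on a whole connected neighborhood. Therefore $Y_0=Y$.

We obtain an analytic connection on $Y$. Its projective curvature vanishes near $y_0$, and so everywhere. In the coordinates given by Theorem 1.2, equation (4.1) says that the regular level hypersurfaces have vanishing second fundamental form. ∎

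THEOREM 4.2. *Assume* (a) *and* (b). *If the family has the sign property locally, then it satisfies the reduced Haar condition or it is pseudolinearizable. In particular, this alternative holds if (1.1) is sufficient for a best approximation to every continuous $f$.*

*Proof.* Suppose that the reduced Haar condition fails. By Lemmas 2.1 and 2.2 there is a closed configuration. Take a convex chart as in Theorem 4.1, and fix $t$.

If $u(\hat y,t)=0$ for some $\hat y$, then (1.2) with $\hat I=\{t\}$ shows that $\varphi(\cdot,t)$ is constant near $\hat y$, and hence on $Y$.

Otherwise, suppose that the derivative of $\varphi(\cdot,t)$ along a segment vanishes at some point. The segment is tangent there to a level set, which is locally a hyperplane. So $\varphi(\cdot,t)$ is constant on a piece of the segment, and by analyticity on all of it. ∎

*Remark.* The sign property passes from $Y$ to every open subset. For this reason one cannot expect a single linearizing chart with convex image.

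## 5. APPLICATION TO CHEBYSHEV APPROXIMATION

We call the family *separating* if $u(y,t)$ and $u(y,t')$ are linearly independent whenever $t\ne t'$. This is so, for instance, if every tangent space contains the constants and separates the points of $I$.

LEMMA 5.1. *If a separating family satisfies the reduced Haar condition, then every tangent space is a Haar space.*

*Proof.* Suppose that $e=u\cdot h\not\equiv0$ has $n$ distinct zeros. Let $r$ of them be interior sign changes, let $d$ be other interior zeros, and let $m\le2$ be endpoints.

Let $k$ be a vector with $u\cdot k\ne0$ at all these zeros. Among the zeros of the last two kinds, count those at which $u\cdot k$ has the sign opposite to that of $e$ nearby, counting interior ones twice. Call the result $N(k)$. For small $\theta>0$, the function $e+\theta u\cdot k$ has at least $r+N(k)$ sign changes. Moreover,

$$N(k)+N(-k)=2d+m .$$

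If $m\le1$, one of the two numbers is at least $d+m$. If $m=2$, we can change the sign of $u\cdot k$ at one endpoint alone, because the family is separating. So $N$ is not constant, and again $N(k)\ge d+m$ for some $k$.

Thus an open set of tangent functions have $n$ sign changes. By Sard's theorem one of them has only simple zeros in $(0,1)$. This contradicts the reduced Haar condition. ∎

THEOREM 5.2. *A separating family satisfying* (a) *and* (b) *has the sign property locally if and only if it is pseudolinearizable or locally a Haar family. If it has the sign property on $Y$ and is not pseudolinearizable, then it is a Haar family on $Y$.*

*Proof.* Suppose that all tangent spaces are Haar spaces. We show that the sign property on $U$ is then equivalent to being a Haar family on $U$. In view of Theorem 4.2 and Lemma 5.1, this proves both assertions.

Assume the sign property, and let $\Delta=\varphi(y,\cdot)-\varphi(\hat y,\cdot)\not\equiv0$ have $n$ zeros. Add a point at which $\Delta\ne0$. By the inverse function theorem, a small change of $y$ makes $\Delta$ alternate in sign on these $n+1$ points. Then (1.2) yields a nonzero tangent function with $n$ zeros, which is impossible.

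Conversely, suppose that (1.2) has no solution. Then $0$ lies in the convex hull of the vectors $\Delta(t)u(\hat y,t)$, $t\in\hat I$. By Carathéodory's theorem and the Haar condition, $\Delta$ alternates on $n+1$ points. So it has $n$ zeros. ∎

For Haar families, best approximations are unique and are characterized by $n+1$ alternation points (Meinardus and Schwedt [12]). Consider therefore a separating family with (a) and (b) for which (1.1) is always sufficient. If a single function has two best approximations, the family must be pseudolinearizable.

Many families are invariant under $\varphi\mapsto\alpha\varphi+\beta$. For these the second alternative can be made explicit.

THEOREM 5.3. *Let the family be pseudolinearizable, and let the tangent space at each $y$ contain $1$ and $\varphi(y,\cdot)$. Then, in suitable local coordinates $\xi$, the value $\varphi(\xi,t)$ is a simple root of an equation*

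$$\sum_{k=0}^n a_k(\xi,t)\,\varphi^k=0$$

*whose coefficients are affine in $\xi$ and analytic in $t$.*

*Proof.* There are analytic vector fields $X_0,X_1$ on $Y$ with $X_0\varphi=1$ and $X_1\varphi=\varphi$, and $[X_0,X_1]=X_0$. Their flows permute the level sets of each $\varphi(\cdot,t)$. By the uniqueness statement for (4.1), they preserve the straight lines of a linearizing chart. They are therefore projective, and are generated by trace-free matrices $N_0,N_1$ acting on $(1,\xi)$. From $[N_0,N_1]=\pm N_0$ we get $\operatorname{tr}N_0^k=0$ for all $k\ge1$. So $N_0$ is nilpotent.

Fix $\xi_0$, and let the row $l(t)$ represent the affine function $u(\xi_0,t)\cdot(\xi-\xi_0)$. Following $X_0$ from $\xi$ to the level $\varphi(\xi_0,t)$ gives

$$l(t)\exp\big((\varphi(\xi_0,t)-\varphi(\xi,t))N_0\big)\binom1\xi=0 .$$

This equation has the required form. At $\xi_0$ its derivative with respect to $\varphi$ equals $-1$ for all $t$, so the root is simple nearby. ∎

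Equations of degree one give the linear and generalized rational families. Those of higher degree give algebraic approximants of Hermite–Padé type.

EXAMPLES. (1) The span of $1,t,(t-\frac12)^3$ is pseudolinearizable and violates the reduced Haar condition.

(2) The Haar family $y_1+y_2e^{y_3t}$, $y_2,y_3>0$, is not pseudolinearizable. To see this, take $v=(-y_2te^{y_3t},0,1)$ in (4.1). The left side is $y_2t^2e^{y_3t}$. The right side is a polynomial in $e^{y_3t}$ and $te^{y_3t}$, so the two cannot agree on an interval. Hence neither alternative in Theorem 4.2 can be omitted.

(3) Let $\chi_1,\chi_2\ge0$ be nonzero $C^\infty$ functions on $I$ with disjoint supports. The family

$$\chi_1(t)\,(y_1+y_2e^{y_3t})+\chi_2(t)\,(y_4+y_5t+y_6\sin Nt),\qquad y_2,y_3>0,$$

has the sign property, because the two supports can be treated separately. For large $N$ it violates the reduced Haar condition. By the computation in (2), it cannot be pseudolinearized even by smooth charts. So analyticity in (a) cannot be replaced by infinite differentiability.

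Earlier descriptions of the families which admit a characterization of best approximations use axioms on signs, zeros, or solvability. See Rice [13], Krabs [10, 11], Brosowski and Wegmann [4], and the account in Braess [3]. These results need far less regularity than ours, but to our knowledge they give no classification of the families concerned.

The idea of linearizing a family of hypersurfaces through an associated system of paths comes from web geometry, notably from Chern and Griffiths [6]. In that language a closed configuration is a transversally geodesic $n$-web of codimension two on the space of pencils. The known linearization criterion also requires the web to be isoclinic (see [1]), and Bol [2] treated the hexagonal case for $n=3$. Recently Guo, Guth, Nadjimzadah, Shen, and Zhang [9] derived projective flatness from the existence of totally geodesic surfaces through all pairs of intersecting paths. For $n=3$ our situation supplies only three such surfaces through each path. Condition (i) alone does not suffice, as the examples of Casey, Dunajski, and Tod [5] show. Theorem 3.1 provides the missing condition by using the fact that all base points lie on one analytic graph.
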